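\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\toD}{\stackrel{\mathcal D}{\to}}
\newcommand{\wt}{\widetilde}

\title{High-Dimensional Contrasts: The Exact Range of the Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bX_1,\dots,\bX_n$ be independent random vectors of $\mathbb R^d$ with i.i.d.\ coordinates. Their contrast is the difference between the largest and the smallest of their $p$-norms. Biau and Mason proved that the normalized contrast converges to a sum of two Gumbel variables when $n=\mathrm o(d^{1/5}/\log^{6/5}d)$. Later results on extremes of random walks give this limit up to $\log n=\mathrm o(d^{1/3})$ for light tails. We find the exact range of sample sizes in which it holds, for every $p>0$ and every coordinate distribution whose $p$-th absolute power has finite positive variance. For light tails the range is generically $\log n=\mathrm o(d^{1/2})$. It contains exponentially large samples for exactly one family of distributions, and only when $p=3$.
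\end{abstract}

\section{Introduction}

For $p>0$ and $\mathbf x\in\mathbb R^d$, write $\|\mathbf x\|_p=(\sum_{j=1}^d|x_j|^p)^{1/p}$. Consider independent random vectors $\bX_1,\dots,\bX_n$ whose coordinates are independent copies of a real variable $X$. We put $\mu_p=\E|X|^p$ and $\sigma_p^2=\mathrm{Var}|X|^p$. Our only standing assumption is that $0<\sigma_p<\infty$.

The \emph{contrast} $\max_i\|\bX_i\|_p-\min_i\|\bX_i\|_p$ measures how well a query at the origin can tell its nearest neighbor from its farthest one. It is a basic quantity in the study of distance concentration (Beyer et al., 1999; Hinneburg et al., 2000). With
\[
a_n=\sqrt{2\log n},\qquad b_n=a_n-\frac{\log\log n+\log4\pi}{2a_n},
\]
its normalized version is
\[
W_n=\frac{pa_nd^{1/2-1/p}}{\mu_p^{1/p-1}\sigma_p}\Big(\max_{i\le n}\|\bX_i\|_p-\min_{i\le n}\|\bX_i\|_p\Big)-2a_nb_n .
\]
Let $E$ and $E'$ be independent, with distribution function $\exp(-e^{-y})$. Biau and Mason (2013, Proposition 5) showed that
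\begin{equation}\label{BM}
W_n\toD E+E',\quad\text{as }d\to\infty,
\end{equation}
if $p\ge1$, $\E|X|^{3p}<\infty$, $n=n(d)\to\infty$ and $n=\mathrm o(d^{1/5}/\log^{6/5}d)$.

Larger samples can be handled with later work. Mikosch and Yslas (2020, Corollary 4.3 and Examples 4.4--4.5) obtain the joint limit of the maximum and minimum of independent random walks. Combined with a Taylor expansion, their results give \eqref{BM} for $n\le d^{m/2-1}$ when $\E|X|^{mp}<\infty$ with $m>2$, and for $\log n=\mathrm o(d^{1/3})$ when $|X|^p$ has an exponential moment. Heiny and Kleemann (2023) prove analogous theorems for interpoint distances, and reach $\log n=\mathrm o(d^{1/2})$ for the maximum by adding a skewness term to the centering. These are sufficient conditions. Converse theorems for the tail of a single sum go back to the zones of normal attraction of Linnik (1961) and to Osipov (1972). They do not settle \eqref{BM}, because the errors made at the two ends of the sample may cancel.

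Following Linnik's idea of a zone, we call a sequence of integers $N=N(d)\to\infty$ \emph{admissible} if \eqref{BM} holds whenever $n(d)\to\infty$ and $n(d)\le N(d)$. The purpose of this paper is to find all admissible sequences, with no regularity assumption on $N$ or on the tail of $X$. The answer depends on an index $k\in\{1,2,\dots,\infty\}$ that measures the cancellation. For finite $k$ it consists of two conditions on the law of one coordinate (Proposition~\ref{P1}). For infinite $k$ it is $\log N=\mathrm o(d)$, apart from one exceptional family, whose range we also determine (Proposition~\ref{P2}).

Section 2 studies sums with truncated terms and the effect of the truncation. Section 3 contains the two characterizations and their consequences. The proof of a technical lemma is deferred to Section 4.

\section{Asymptotic behavior of truncated sums}

\subsection{Tail probabilities}

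Limits are taken as $d\to\infty$, possibly along a subsequence, and $n=n(d)\to\infty$. The letters $c,C$ denote positive constants, and $\asymp$ means that a ratio stays between two such constants. We write $\E[Y;A]=\E[Y\mathbf 1_A]$, and $\overline\Phi$ for the standard normal tail. Set
\[
v=\frac{\sigma_p}{\mu_p},\quad \xi=\frac{|X|^p-\mu_p}{\sigma_p},\quad g(x)=\frac pv\big[(1+vx)^{1/p}-1\big],\quad h=h_n=\frac{a_n}{\sqrt d},\quad u_n=\frac{b_n}{\sqrt d}.
\]
Thus $\xi\ge-1/v$, $g'(0)=1$, $u_n\sim h$ and $dh^2=2\log n$. The variables $S_i=(\|\bX_i\|_p^p-d\mu_p)/\sigma_p$ are independent copies of a sum $S$ of $d$ copies of $\xi$, and
\begin{equation}\label{W}
W_n=dh\big[g(\max_iS_i/d)-g(\min_iS_i/d)-2u_n\big].
\end{equation}

To the cumulant generating function $\Lambda$ of a nondegenerate variable we attach
\begin{equation}\label{UG}
U(t)=t\sqrt{2(t\Lambda'(t)-\Lambda(t))/t^2},\qquad \tau=U^{-1},\qquad x=\Lambda'\circ\tau,\qquad G=g\circ x .
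\end{equation}
The points $x(\pm u)$ are those where the Legendre transform of $\Lambda$ equals $u^2/2$. Differentiation shows that, for $u\ne0$,
\begin{equation}\label{var}
x'(u)=\frac u{\tau(u)},\qquad x(u)=u\min_{\lambda>0}\frac{\Lambda(u\lambda)+u^2/2}{u^2\lambda},
\end{equation}
the minimum being attained at $\lambda=\tau(u)/u$.

The first two lemmas adapt the classical tilting method of Cram\'er and of Bahadur and Ranga Rao (1960) to our arrays.

\begin{lemma}\label{L1}
Let $V$ be a sum of $d$ i.i.d.\ variables with cumulant generating function $\Lambda$, and let $t\ne0$ be interior to its domain. Both $\Lambda$ and $t$ may depend on $d$. Put $B^2=d\Lambda''(t)$ and $Z=(V-d\Lambda'(t))/B$. Let $\phi_d$ be the characteristic function of $Z$ under the measure with density $e^{tV-d\Lambda(t)}$. Assume that $|t|B\to\infty$, that $\phi_d\to\phi$ pointwise, and that for each $M$ the functions $|\phi_d(\nu)|\mathbf 1\{|\nu|\le M|t|B\}$ are eventually dominated by an integrable function. Then
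\[
\Prob\{tZ>0\}=\frac{e^{-dU(t)^2/2}}{|t|B}\Big(\frac1{2\pi}\int\phi+\mathrm o(1)\Big).
\]
\end{lemma}

\begin{proof}
The probability equals $e^{-dU(t)^2/2}\E_tF_0(tBZ)$, where $\E_t$ is the tilted expectation and $F_0(y)=e^{-y}\mathbf 1\{y>0\}$. If $F$ is continuous and integrable and its Fourier transform $\widehat F$ has compact support, then
\[
|t|B\,\E_tF(tBZ)=\frac1{2\pi}\int\widehat F\Big(\frac\nu{tB}\Big)\phi_d(\nu)\,\mathrm d\nu\to\int F\cdot\frac1{2\pi}\int\phi .
\]
The function $F_0$ lies between two such functions whose integrals are arbitrarily close (Graham and Vaaler, 1981), and $\int F_0=1$.
\end{proof}

Given a level $T=T(d)\in(0,\infty]$ tending to infinity, let $\wt\xi$ have the law of $\xi$ conditioned on $\xi\le T$. A tilde marks any object built from $\wt\xi$ in place of $\xi$. In particular, $\wt\Lambda(t)=\log\E e^{t\wt\xi}$, and $\wt W_n$ is given by \eqref{W} with $\wt S_i$ in place of $S_i$. Put
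\[
s_n^\pm=d\,\wt x(\pm u_n),\qquad D_n=dh\big[\wt G(u_n)-\wt G(-u_n)-2u_n\big].
\]

\begin{lemma}\label{L2}
Assume that $h\to0$ and
\begin{equation}\label{UI}
\E[\xi^2e^{3h\xi};\xi\le T]\to1 .
\end{equation}
Then $\wt\Lambda''\to1$ uniformly on $(-3h,3h)$ and, uniformly in $0\le u\le2h$,
\begin{equation}\label{tail}
\Prob\{\wt S>d\wt x(u)\}\sim\Prob\{\wt S<d\wt x(-u)\}\sim\overline\Phi(\sqrt d\,u).
\end{equation}
Moreover, $n\Prob\{\pm(\wt S-s_n^\pm)>y/h\}\to e^{-y}$ for every real $y$, and
\[
h\big(\max_i\wt S_i-s_n^+,\ s_n^--\min_i\wt S_i\big)\toD(E,E'),\qquad \wt W_n-D_n\toD E+E'.
\]
\end{lemma}

\begin{proof}
By Scheff\'e's lemma, $\xi^2e^{3h\xi}\mathbf 1\{\xi\le T\}\to\xi^2$ in $L^1$. As $\xi$ is bounded below, $e^{t\xi}\le Ce^{3h\xi}$ for $|t|<3h$. Hence, for any sequence $|t|<3h$, the tilted laws of $\wt\xi$ converge to the law of $\xi$ and have uniformly integrable squares. This gives $\wt\Lambda'(t)\to0$ and $\wt\Lambda''(t)\to1$. Consequently $\wt\tau(u)\sim u$ and $\wt x'(u)\to1$, uniformly in $|u|\le2h$.

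Uniform integrability also shows that the centered tilted laws have characteristic functions $1-(1+\mathrm o(1))\lambda^2/2$ as $\lambda\to0$ and $d\to\infty$. So, in the notation of Lemma~\ref{L1}, $\phi_d(\nu)\to e^{-\nu^2/2}$, and eventually $|\phi_d(\nu)|\le e^{-\nu^2/4}$ for $|\nu|\le M|t|B$. Take $t=\wt\tau(\pm u)$. If $\sqrt d\,u\to\infty$, Lemma~\ref{L1} gives \eqref{tail}. If $\sqrt d\,u\to z<\infty$, the tilting identity and the convergence of $\phi_d$ show that both probabilities tend to $\overline\Phi(z)$. Uniformity follows by taking subsequences.

Now take $u=u_n+y/(dh)$, and use $n\overline\Phi(b_n+y/a_n)\to e^{-y}$ and $\wt x'\to1$ to get the limits $e^{-y}$. The upper and lower exceedance events are disjoint, so the joint limit follows from the independence of the $\wt S_i$. The last assertion follows because $s_n^\pm/d\to0$ and $g'(0)=1$.
\end{proof}

\subsection{Centering}

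Apply \eqref{UG} to the formal series $\Lambda(t)=\sum_{i\ge2}\kappa_it^i/i!$, where $\kappa_i$ are the cumulants of $\xi$. This gives a formal series
\[
G(u)=u+\gamma_2u^2+\gamma_3u^3+\cdots .
\]
The coefficient $\gamma_i$ is a polynomial in $v$, $1/p$ and $\kappa_3,\dots,\kappa_{i+1}$, so it is defined when $\E|\xi|^{i+1}<\infty$. For example, $x(u)=u+\kappa_3u^2/6+(\kappa_4/24-\kappa_3^2/18)u^3+\cdots$, whence
\begin{equation}\label{g3}
\gamma_3=\frac{\kappa_4}{24}-\frac{\kappa_3^2}{18}+\frac{(1-p)v\kappa_3}{6p}+\frac{(1-p)(1-2p)v^2}{6p^2}.
\end{equation}
The even coefficients cancel in $G(u)-G(-u)$. We therefore define the \emph{order} of $(X,p)$ by
\[
k=\inf\{i\ge1:\ \E\xi^{2i+2}=\infty\ \text{ or }\ \gamma_{2i+1}\ne0\},\qquad\inf\emptyset=\infty .
\]
If $k<\infty$, then $\E\xi^{2k}<\infty$, and we set
\[
L_n=d\,\E\min\big\{(h\xi)^{2k},(h\xi)^{2k+2}\big\},\qquad
\varphi_0(z)=2\sum_{i=1}^k\frac{z^{2i}}{(2i)!},\qquad\varphi_1(z)=2\sum_{i>k}\frac{z^{2i}}{(2i)!}.
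\]
Note that $L_n\ge d\,\Prob\{\xi>1/h\}$ and $L_n\ge cd\min(1,h^{2k+2})$. In particular, $L_n=\mathrm O(1)$ forces $h\to0$.

\begin{lemma}\label{L3}
Assume that $k<\infty$, $L_n=\mathrm O(1)$, and
\begin{equation}\label{C}
d\,\E[e^{4h\xi};1/h<\xi\le T]=\mathrm O(1),\qquad d\,\Prob\{T<\xi\le1/h\}\to0 .
\end{equation}
Then \eqref{UI} holds, and:
\begin{enumerate}[$(i)$]
\item if $\E\xi^{2k+2}<\infty$, then $D_n=2\gamma_{2k+1}dh^{2k+2}+\mathrm o(1)$;
\item if $\E\xi^{2k+2}=\infty$, then $D_n=d\,\E[\varphi_1(h\xi);\xi\le T]-d\,\E[\varphi_0(h\xi);\xi>T]+\mathrm o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The event $\{\xi>1/h\}$ contributes $\mathrm O(1/(dh^2))$ to the expectation in \eqref{UI}, and dominated convergence applies to the rest. So \eqref{UI} holds.

In case $(i)$, put $Q(t)=\sum_{i=0}^{2k+2}t^i\E\xi^i/i!$ and $m=0$. In case $(ii)$, put $Q(t)=\sum_{i=0}^{2k}t^i\E\xi^i/i!$ and $m=\E[\xi^{2k+1};\xi\le1/h]/(2k+1)!$. In both cases $hm\to0$. Define
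\[
\psi(t)=1+\E[e^{t\xi}-1;\xi\le T]-Q(t)-mt^{2k+1},\qquad\|\psi\|=\sup_{|t|\le2h}\big(|\psi(t)|+h|\psi'(t)|\big).
\]
Let $l=2k+2$ in case $(i)$ and $l=2k$ in case $(ii)$, and let $l'=2k+3$ and $l'=2k+2$, respectively. Taylor's formula gives
\[
\|\psi\|\le C\Big(\E\min\{|h\xi|^l,|h\xi|^{l'}\}+\E[e^{3h\xi};1/h<\xi\le T]+\Prob\{T<\xi\le1/h\}\Big).
\]
Thus $\|\psi\|=\mathrm O(1/d)$ in case $(ii)$. In case $(i)$, the first term is $\mathrm o(h^{2k+2})=\mathrm o(1/d)$. Then $d\,\Prob\{\xi>1/h\}\to0$, and H\"older's inequality applied to the second term yields $\|\psi\|=\mathrm o(1/d)$.

Let $P(t)=\log(Q(t)+mt^{2k+1})$. We have
\[
e^{\wt\Lambda(t)}=1+\frac{Q(t)-1+mt^{2k+1}+\psi(t)}{1-\Prob\{\xi>T\}}.
\]
The numerator has norm $\mathrm O(h^2)$ and $\Prob\{\xi>T\}=\mathrm O(1/d)$. Hence $\|\wt\Lambda-P-\psi\|=\mathrm o(1/d)$.

The function
\[
(u,\delta,\lambda)\mapsto\frac{\log(Q(u\lambda)+\delta u^2\lambda^{2k+1})+u^2/2}{u^2\lambda}
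\]
is analytic near $\{0\}\times\{0\}\times[1/2,3/2]$, where it equals $(\lambda+1/\lambda)/2$. By the implicit function theorem, its minimum $F(u,\delta)$ over $\lambda\in[1/2,3/2]$ is analytic near $(0,0)$. For $u=\pm u_n$, the number $uF(u,mu^{2k-1})$ is given by the second formula in \eqref{var}, with $P$ in place of $\Lambda$ and $\lambda$ restricted to this interval. The minimizers for $P$ and for $\wt\Lambda$ both tend to $1$. Evaluating each objective at the minimizer of the other gives
\[
\wt x(\pm u_n)=\pm u_nF(\pm u_n,\pm\delta)\pm\frac{\psi(\pm h)}h+\mathrm o\Big(\frac1{dh}\Big),\qquad\delta=mu_n^{2k-1}\to0 .
\]
With the analytic function $H(u,\delta)=g(uF(u,\delta))/u$, we obtain
\begin{equation}\label{Dn}
D_n=dhu_n\big[H(u_n,\delta)+H(-u_n,-\delta)-2\big]+d\big[\psi(h)+\psi(-h)\big]+\mathrm o(1).
\end{equation}
The Taylor series of $uH(u,0)$ agrees with that of $G$ up to degree $2k+1$ in case $(i)$, which proves $(i)$.

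In case $(ii)$ the agreement holds up to degree $2k-1$. The first bracket in \eqref{Dn} is even in $(u_n,\delta)$, so it is $\mathrm O(h^{2k}+h|\delta|+\delta^2)$. The first term is therefore $\mathrm O(dh^{2k+2}(1+m^2))$. Now $A=\E[\xi^{2k+2};\xi\le1/h]$ tends to infinity and $dh^{2k+2}A\le L_n$. For every $M$, the Cauchy--Schwarz inequality gives
\[
|m|\le M^{2k+1}+\big(A\,\E[\xi^{2k};|\xi|>M]\big)^{1/2}.
\]
Hence $1+m^2=\mathrm o(A)$, and the first term in \eqref{Dn} tends to zero. The second is the expression in $(ii)$.
\end{proof}

\subsection{Large coordinates}

We next restore the discarded terms, separating small and large summands as is usual for heavy tails (Nagaev, 1979). Take $T=1/h$, and define a slightly sharpened Chernoff bound by
\[
f(s)=\sup_{t\ge0}\Big\{ts-d\log\E[e^{t\xi}\mid\xi\le1/h]\Big\},\qquad\Psi(s)=\frac{e^{-f(s)}}{\sqrt{1+f(s)}}.
\]
Let $s_n$ solve $n\Psi(s_n)=1$, and put
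\begin{equation}\label{J}
J_n=nd\,\E[\Psi(s_n-\xi);\xi>1/h].
\end{equation}

We couple $S$ and $\wt S$ by writing the summands of $S$ as $(1-I_j)\wt\xi_j+I_j\zeta_j$. Here all variables are independent, $I_j$ is Bernoulli with mean $q=\Prob\{\xi>T\}$, and $\zeta_j$ has the law of $\xi$ given $\xi>T$. Then $S\ge\wt S$, with equality exactly when all $I_j$ vanish.

\begin{lemma}\label{L4}
Assume that $h\to0$ and $T=1/h$, and fix $M>0$. For large $d$, $s_n$ is well defined, $s_n=s_n^++\mathrm O(1/h)$, and
\begin{equation}\label{sand}
\min(n,e^{hy/4})\le n\Psi(s_n-y)\le\min(n,e^{4hy}),\qquad y\ge0 .
\end{equation}
Furthermore, for all $s\le s_n+M/h$,
\begin{align}
\Prob\{S>s,\ S\ne\wt S\}&\le C(e^{CJ_n}-1)\,\Prob\{\wt S>s\},\label{up}\\
\Prob\{S>s\}&\ge(1-q)^d\big(\Prob\{\wt S>s\}+cJ_n/n\big).\label{low}
\end{align}
\end{lemma}

\begin{proof}
Condition \eqref{UI} holds by dominated convergence. We have $f=0$ to the left of $d\wt x(0)$, and $f(d\wt x(u))=du^2/2$ for $0\le u\le2h$. So \eqref{tail} gives $\Prob\{\wt S>s\}\asymp\Psi(s)$ on $\mathcal I=(-\infty,d\wt x(2h)]$. Solving $n\Psi(d\wt x(u))=1$ gives $du^2=b_n^2+\mathrm O(1)$. Hence $s_n=s_n^++\mathrm O(1/h)$ and $s_n-d\wt x(0)\sim dh$.

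On the part of $\mathcal I$ where $f>0$, Lemma~\ref{L2} gives $f''\sim1/d$ and $f'^2\sim2f/d$ uniformly. Therefore
\[
(-\log\Psi)''\ge f''-\frac{f'^2}{2(1+f)^2}>0 .
\]
It follows that $\log\Psi$ is concave on $\mathcal I$, with slope in $[-4h,0]$. The concave function $y\mapsto\log(n\Psi(s_n-y))$ vanishes at $0$ and equals $\log n=dh^2/2$ for $y\ge2dh$. This proves \eqref{sand}.

By concavity, $\Psi(s-y)/\Psi(s)$ is nondecreasing in $s\in\mathcal I$ for $y\ge0$. Together with the bound on the slope, this gives
\[
\Psi(s-y-1/v)\le Cn\Psi(s_n-y)\,\Psi(s),\qquad s\le s_n+M/h,\ y\ge0 .
\]
Since $S\le\wt S+\sum_jI_j(\zeta_j+1/v)$, we may condition on the $I_j,\zeta_j$ and iterate this inequality. The left side of \eqref{up} is then at most $C\Psi(s)\sum_{l\ge1}\binom dl(CJ_n/d)^l$, which proves \eqref{up}.

For \eqref{low}, keep only the outcomes with $\sum_jI_j\le1$. If only $I_j$ equals $1$, then $S\ge\wt S+\zeta_j-1/h$, and $\Prob\{\wt S>s+1/h-y\}\ge c\Psi(s_n-y)$ for $y\ge0$.
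\end{proof}

\section{Minima and maxima}

\subsection{Finite order}

Our first main result covers all pairs $(X,p)$ of finite order. By Lemma~\ref{L5} below, these include all cases where $|X|^p$ has no exponential moment.

\begin{proposition}\label{P1}
Fix $p>0$, and assume that $0<\sigma_p<\infty$ and $k<\infty$. A sequence $N\to\infty$ is admissible if and only if, with $h=\sqrt{2\log N/d}$,
\[
L_N=d\,\E\min\big\{(h\xi)^{2k},(h\xi)^{2k+2}\big\}\to0
\quad\text{and}\quad
J_N=Nd\,\E[\Psi(s_N-\xi);\xi>1/h]\to0 .
\]
\end{proposition}

The first condition ensures that the centering is correct. It implies $h\to0$, so that $J_N$ is defined by \eqref{J}. The second ensures that the farthest point does not owe its position to a large coordinate. In common situations the bounds \eqref{sand} suffice to evaluate it.

\begin{corollary}\label{C1}
Fix $p>0$ and assume that $0<\sigma_p<\infty$.
\begin{enumerate}[$(i)$]
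\item A regularly varying sequence $N$ of positive index is admissible if and only if
\[
Nd\,\Prob\{|X|^p>\sqrt{d\log d}\}\to0 .
\]
\item Let $m>2$. A sequence $N$ is admissible for all $X$ with $\E|X|^{mp}<\infty$ if and only if $N=\mathrm O(d^{m/2-1}\log^{m/2}d)$.
\item If $k<\infty$ and $\E\exp(c|X|^{2kp/(2k+1)})<\infty$ for some $c>0$, then $N$ is admissible if and only if $\log N=\mathrm o(d^{k/(k+1)})$.
\end{enumerate}
\end{corollary}

Under the moment assumption of Biau and Mason, the optimal range is thus $n=\mathrm O(\sqrt d\log^{3/2}d)$. For centered Gaussian coordinates and $p=2$, \eqref{g3} gives $\gamma_3=-1/36$. For uniform coordinates on $[0,1]$ and $p=1$, it gives $\gamma_3=-1/20$. In both cases the exact range is $\log n=\mathrm o(\sqrt d)$. Higher orders do occur. If $|X|^p$ is exponential and $p=3\pm\sqrt3$, then $\gamma_3=0$ and $\gamma_5=(2/p-1)/1080$, so the range is $\log n=\mathrm o(d^{2/3})$. When $|X|^p$ has an exponential moment, $(iii)$ can also be derived from the Cram\'er series (Petrov, 1975, Chapter VIII).

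\begin{proof}[Proof of Proposition~\ref{P1}]
\emph{Sufficiency.} Let $n\le N$, and use the level $T=1/h_N$. Then $L_n\le L_N\to0$, $dq\le L_N$ and $T\le1/h_n$, so Lemma~\ref{L3} applies to $n$. In both of its cases it gives $|D_n|\le CL_N+\mathrm o(1)$. By Lemma~\ref{L2},
\begin{equation}\label{Wt}
\wt W_n\toD E+E'.
\end{equation}
The first index that minimizes $\wt S_i$ is independent of the Bernoulli variables of the coupling. Hence
\begin{equation}\label{min}
\Prob\{\min_iS_i=\min_i\wt S_i\}\ge(1-q)^d\to1 .
\end{equation}
So far only $L_N\to0$ has been used. Now fix $y>0$ and put $s=s_n^+-y/h_n\le s_N^+$. By \eqref{up} for the sequence $N$,
\[
n\Prob\{S>s,\ S\ne\wt S\}\le C(e^{CJ_N}-1)(e^y+\mathrm o(1))\to0 .
\]
Also $\Prob\{\max_i\wt S_i>s\}\to1-\exp(-e^y)$. As $y$ is arbitrary, the two maxima agree with probability tending to one. Together with \eqref{Wt} and \eqref{min}, this gives \eqref{BM}.

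\medskip
\emph{Necessity of $L_N\to0$.} Suppose that $N$ is admissible and $L_N\ge\ell>0$ along a subsequence. Let $n\ge2$ be the smallest integer with $L_n\ge\ell$. For each fixed $i\ge2$ we have $L_i\to0$ by dominated convergence, and always $L_{i+1}/L_i\le(\log(i+1)/\log i)^{k+1}$. Thus $n\le N$, $n\to\infty$ and $L_n\to\ell$. Write $h=h_n$.

We first show that $J_n=\mathrm O(1)$. With $T=1/h$, Lemma~\ref{L3} gives $D_n=\mathrm O(1)$, and $(1-q)^d$ stays away from zero. Since $\Prob\{S<s\}\ge(1-q)^d\Prob\{\wt S<s\}$, Lemma~\ref{L2} shows that $h(\min_iS_i-s_n^-)$ is bounded above in probability. Moreover $W_n$ is tight, and
\[
dh\big[g(\max_iS_i/d)-g(s_n^+/d)\big]=W_n-D_n+dh\big[g(\min_iS_i/d)-g(s_n^-/d)\big].
\]
Hence $h(\max_iS_i-s_n^+)$ is also bounded above in probability. So $n\Prob\{S>s_n^++M/h\}=\mathrm O(1)$ for some $M$, and \eqref{low} gives $J_n=\mathrm O(1)$.

Now change the level to $T=2dh$. By \eqref{sand},
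\begin{equation}\label{apriori}
d\,\E[e^{h\xi/4};1/h<\xi\le T]+nd\,\Prob\{\xi>T\}\le J_n=\mathrm O(1).
\end{equation}
Fix $0<\theta\le1/16$, and put $n'=\lfloor n^{\theta^2}\rfloor$ and $h'=h_{n'}$. Then $h'\le\theta h$, $h'\sim\theta h$, and eventually $T>1/h'$. By \eqref{apriori}, Lemma~\ref{L3} applies to $n'$ with this level, and $n'd\,\Prob\{\xi>T\}\to0$. Therefore $\wt W_{n'}$ has the same limit law as $W_{n'}$, namely that of $E+E'$. Lemma~\ref{L2} then forces
\begin{equation}\label{D0}
D_{n'}\to0\quad\text{for every }\theta\in(0,1/16].
\end{equation}

If $\E\xi^{2k+2}<\infty$, then $\gamma_{2k+1}\ne0$. So \eqref{D0} gives $dh^{2k+2}\to0$ and $L_n\to0$, a contradiction.

If $\E\xi^{2k+2}=\infty$, then \eqref{D0} reads
\begin{equation}\label{bal}
d\,\E[\varphi_1(h'\xi);\xi\le T]=d\,\E[\varphi_0(h'\xi);\xi>T]+\mathrm o(1).
\end{equation}
The two sides scale differently in $\theta$. Indeed, $\varphi_1(h'\xi)\le(16\theta)^{2k+2}\varphi_1(h\xi/16)$. By \eqref{apriori} and $L_n=\mathrm O(1)$, the left side is at most $C\theta^{2k+2}$. The expectation term on the right is at least $c\theta^{2k}A$, where $A=d\,\E[(h\xi)^{2k};\xi>T]$. The constants do not depend on $\theta$, so $A\to0$. Now fix $\theta$. The right side of \eqref{bal} is at most $CA+\mathrm o(1)$, so the left side tends to zero. Hence $d\,\E[(h\xi)^{2k+2};\xi\le T]\to0$. Together with $A\to0$, this again gives the contradiction $L_n\to0$.

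\medskip
\emph{Necessity of $J_N\to0$.} We now know that $L_N\to0$. Take $n=N$ and $T=1/h_N$, so that \eqref{Wt} and \eqref{min} hold. Then $W_N\ge\wt W_N$ with probability tending to one, and both variables have the same limit law. Thus $\E|\arctan W_N-\arctan\wt W_N|\to0$, and by tightness $W_N-\wt W_N\to0$ in probability. It follows that $h(\max_iS_i-s_N^+)\toD E$, whence $N\Prob\{S>s_N^+\}\to1$. Since also $N\Prob\{\wt S>s_N^+\}\to1$ and $dq\to0$, \eqref{low} gives $J_N\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
$(i)$ If $k=\infty$, both assertions hold by Lemma~\ref{L5} and Proposition~\ref{P2} below. Let $k<\infty$. By \eqref{sand}, for every $\varepsilon>0$,
\begin{equation}\label{JJ}
Nd\,\Prob\{\xi>2dh\}\le J_N\le N^{8\varepsilon}d\,\Prob\{\xi>1/h\}+Nd\,\Prob\{\xi>\varepsilon dh\}.
\end{equation}
Here $dh\asymp\sqrt{d\log d}$. By regular variation, the tail condition is unchanged if its threshold is multiplied by a constant, so it is necessary. Conversely, it implies $\E|\xi|^m<\infty$ for some $m\in(2,4]$. Then $L_N$ is $\mathrm O(dh^m)$ if $k=1$ and $\mathrm O(dh^{2k})$ if $k\ge2$. Thus $d\,\Prob\{\xi>1/h\}\le L_N=\mathrm O(d^{-c})$, and \eqref{JJ} with small $\varepsilon$ gives $J_N\to0$.

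$(ii)$ Sufficiency follows from $(i)$ and $\Prob\{|X|^p>y\}=\mathrm o(y^{-m})$. Suppose that $N/(d^{m/2-1}\log^{m/2}d)$ is unbounded. Decreasing $N$, we may assume $N\le d^m$. Choose $2\le d_1<d_2<\cdots$ such that this ratio exceeds $i^{m+2}$ at $d_i$. Let $|X|^p$ take the value $y_i=i\sqrt{d_i\log d_i}$ with probability $ci^{-2}y_i^{-m}$. Its moment of order $m$ is finite and that of order $m+1$ is not, so $k<\infty$. By \eqref{JJ}, $J_N\ge c$ at $d_i$ for large $i$.

$(iii)$ We have $L_N\asymp dh^{2k+2}=(2\log N)^{k+1}/d^k$ as long as $h\le1$, which gives necessity. Suppose that this quantity tends to zero, and let $r=2k/(2k+1)$. By \eqref{sand},
\[
\log(N\Psi(s_N-y))\le4(hy)^r(dh^2)^{1-r}=\varepsilon_dy^r,\qquad\varepsilon_d=4(dh^{2k+2})^{1/(2k+1)}\to0 .
\]
Hence $J_N\le dh^{2k+2}\,\E[\xi^{2k+2}e^{\varepsilon_d|\xi|^r}]\to0$.
\end{proof}

\subsection{Infinite order}

It can happen that all the coefficients $\gamma_3,\gamma_5,\dots$ vanish. For example, let $p=2$ and let $X^2$ be inverse Gaussian with mean $1$. Its rate function at $r^2$ is $(r-1/r)^2/(2v^2)$, and so $G(u)-G(-u)=2u$. In mechanics, this identity for the width of the level sets characterizes isochronous potentials, of which $(r-1/r)^2$ is a classical instance (see Dorignac, 2005).

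The definition of $k$ involves only formal series, which might diverge. The next lemma excludes this. It is proved in Section 4.

\begin{lemma}\label{L5}
If $k=\infty$, then $\E e^{t\xi}<\infty$ for some $t>0$.
\end{lemma}

We call $(X,p)$ \emph{exceptional} if $p=3$ and, for some $\alpha,\lambda>0$,
\begin{equation}\label{exc}
K(z):=\log\E e^{z|X|^3}=\alpha\Big(1-\frac{4w^2}{(1+w)^2}\Big),\qquad w=\sqrt{1-4\lambda z},\quad z<\frac1{4\lambda}.
\end{equation}
Such laws exist for all $\alpha,\lambda$. Indeed, $K'(z)=16\alpha\lambda(1+w)^{-3}$ is a completely monotone function of $-z>0$, so \eqref{exc} defines an infinitely divisible law on $[0,\infty)$ (Feller, 1971, Sections XIII.4 and XIII.7). We shall see that these pairs have infinite order.

\begin{proposition}\label{P2}
Fix $p>0$, and assume that $0<\sigma_p<\infty$ and $k=\infty$.
\begin{enumerate}[$(i)$]
\item If $(X,p)$ is not exceptional, then $N$ is admissible if and only if $\log N=\mathrm o(d)$.
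\item If $(X,p)$ is exceptional, then $N$ is admissible if and only if
\[
\frac{3\alpha d-\log N}{d^{2/3}}\to+\infty .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{L5}, $\Lambda(t)=\log\E e^{t\xi}$ is analytic near $0$, so $G(u)-G(-u)=2u$ for small $u$. Lemma~\ref{L2} with $T=\infty$ gives \eqref{BM} whenever $\log n=\mathrm o(d)$.

\medskip
\emph{Proof of $(i)$.} Suppose that $N$ is admissible and $\limsup d^{-1}\log N>0$. We show that $(X,p)$ is exceptional. For each small $u>0$, we can choose $n\le N$ along a subsequence so that $u_n\to u$. Put
\[
\omega(u)=\frac u{\tau(u)\sqrt{\Lambda''(\tau(u))}}=\sqrt{x'(u)\tau'(u)} .
\]
We use the theorem of Bahadur and Ranga Rao in the uniform form of Petrov (1965). For nonlattice $\xi$, it states that
\begin{equation}\label{BR}
\Prob\{\pm(S-dx(\pm u))>0\}\sim\omega(\pm u)\overline\Phi(\sqrt d\,u),
\end{equation}
uniformly for $u$ in compact subsets of some interval $(0,u_0)$. For lattice $\xi$, it gives the same relation with $\asymp$ in place of $\sim$.

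In the lattice case, $\max_iS_i-dx(u_n)$ and $\min_iS_i-dx(-u_n)$ are therefore tight, and they live on lattices of fixed span. So $W_n$ has an atom whose mass stays away from zero, which contradicts \eqref{BM}. In the nonlattice case, the argument that ends the proof of Lemma~\ref{L2} gives
\[
W_n\toD G'(u)\big(E+\log\omega(u)\big)+G'(-u)\big(E'+\log\omega(-u)\big).
\]
This must be the law of $E+E'$. Since $G'(u)+G'(-u)=2$, equality of variances gives $G'(\pm u)=1$. Equality of means then gives $\omega(u)\omega(-u)=1$.

Thus $G(u)=u$ near $0$. With $\eta=vu/p$, \eqref{var} yields
\begin{equation}\label{eta}
1+vx(u)=(1+\eta)^p,\qquad\tau(u)=u(1+\eta)^{1-p},\qquad\omega(u)^2=\frac{1+(2-p)\eta}{1+\eta}.
\end{equation}
The relation $\omega(u)\omega(-u)=1$ forces $(2-p)^2=1$. If $p=1$, then $\Lambda'(t)=t$ and $\xi$ is Gaussian, which is impossible as $\xi\ge-1/v$. Hence $p=3$. Put $z=\tau(u)/\sigma_3$ and $\lambda=v\sigma_3/3$. Then $w=\sqrt{1-4\lambda z}=(1-\eta)/(1+\eta)$, and the cumulant generating function of $|X|^3$ has derivative $\mu_3(1+\eta)^3=8\mu_3(1+w)^{-3}$ at $z$. This gives \eqref{exc}.

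\medskip
\emph{Proof of $(ii)$.} By scaling, take $\lambda=1$. Then $v^2=3/(2\alpha)$. With $w=(1-\eta)/(1+\eta)$ and $-1<\eta<1$, direct computation gives
\[
K'(z)=\mu_3(1+\eta)^3,\qquad zK'(z)-K(z)=3\alpha\eta^2,\qquad K''(z)=\frac{96\alpha}{w(1+w)^4}.
\]
So $u=\sqrt{6\alpha}\,\eta$, and $G(u)=u$ and $\omega(u)^2=w$ for all $|u|<\sqrt{6\alpha}$. In particular, every exceptional pair has infinite order.

We extend \eqref{BR} towards the ends of this interval by applying Lemma~\ref{L1} to $\|\bX_1\|_3^3$, tilted at $z$. Let $\eta$ depend on $d$ and stay away from $0$. Put $B^2=dK''(z)$, $\Delta=1/4-z$ and
\[
\Theta=B^2\Delta^2=\tfrac38\alpha d(1-\eta)^3(1+\eta).
\]
Assume that either $\Theta\to\infty$, or $\eta\to1$ and $\Theta\to\theta\in(0,\infty)$. In both cases $|z|B=\sqrt\Theta\,|z|/\Delta\to\infty$. We have
\[
\log\phi_d(\nu)=-\int_0^\nu(\nu-y)\frac{K''(z+iy/B)}{K''(z)}\,\mathrm dy,\qquad w(z+iy/B)=w(z)\big(1-iy/\sqrt\Theta\big)^{1/2}.
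\]
The ratio in the integral tends to $1$ in the first case, and to $(1-iy/\sqrt\theta)^{-1/2}$ in the second.

To check domination, let $0<y\le M|z|$ and $w_1=w(z+iy)=2\sqrt{\Delta-iy}$. The angle $\vartheta=-\arg(1+w_1)$ lies in $(0,\pi/4)$, so $\sin3\vartheta\ge\sin\vartheta$. Also $|\mathrm{Im}\,w_1|\ge2y/|w_1|$ and $|1+w_1|\le C(1+w(z))$, where $C$ depends on $M$. Hence
\[
\mathrm{Im}\,K'(z+iy)\ge\frac{32\alpha y}{|w_1||1+w_1|^4}\ge cK''(z)\,y\min\big(1,\sqrt{\Delta/y}\big).
\]
Integration gives $|\phi_d(\nu)|\le\exp(-c\min(\nu^2,|\nu|^{3/2}))$ for $|\nu|\le M|z|B$.

By Lemma~\ref{L1}, \eqref{BR} therefore remains valid when $\Theta\to\infty$. In the second case, its right side is multiplied by
\[
\chi(\theta)=\sqrt{\frac\theta{2\pi}}\int_{\mathbb R}\exp\Big(\theta\Big[\tfrac43\big((1-iy)^{3/2}-1\big)+2iy\Big]\Big)\mathrm dy .
\]
The bracket equals $-y^2/2-iy^3/12+y^4/32+\mathrm O(|y|^5)$ near $0$, and its real part is at most $-c\min(y^2,|y|^{3/2})$. Laplace's method gives $\chi(\theta)=1+1/(24\theta)+\mathrm o(1/\theta)$. Thus $\chi(\theta)>1$ for all large $\theta$. Put $\chi(\infty)=1$.

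Now let $u_n<\sqrt{6\alpha}$ stay away from $0$, and suppose that the value of $\Theta$ at $u_n$ tends to a large $\theta\le\infty$. Then $\sqrt{6\alpha}-u_n\ge cd^{-1/3}$, the value of $\Theta$ at $-u_n$ tends to infinity, and $\log\omega(u_n)=-\log\omega(-u_n)=\mathrm O(\log d)$. Moving $\pm u_n$ by $\mathrm O(d^{-1}\log d)$ changes $\Theta$ and $\omega$ by factors $1+\mathrm o(1)$. Also $n\overline\Phi(b_n+y/a_n)\sim e^{-y}$ uniformly for $y=\mathrm O(\log d)$, because $\log n\asymp d$. The tail estimates thus give, jointly,
\begin{align*}
dh\big[g(\max_iS_i/d)-u_n\big]-\log\omega(u_n)&\toD E+\log\chi(\theta),\\
dh\big[-g(\min_iS_i/d)-u_n\big]+\log\omega(u_n)&\toD E'.
\end{align*}
Hence $W_n\toD E+E'+\log\chi(\theta)$.

Finally, $3\alpha d-\log n=3\alpha d(1-\eta^2)+\mathrm O(\log d)$, with $\eta=u_n/\sqrt{6\alpha}$. Suppose that $N$ satisfies the stated condition and $n\le N$. Every subsequence then has a further subsequence along which either $\log n=\mathrm o(d)$ or the above applies with $\theta=\infty$. So \eqref{BM} holds. If the condition fails, then $\log N\ge3\alpha d-Cd^{2/3}$ along a subsequence. There we can choose $n\le N$ with $\theta$ finite and as large as we wish, and \eqref{BM} fails.
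\end{proof}

\section{Proof of Lemma~\ref{L5}}

We show that the vanishing of one suitably chosen coefficient extends an exponential tail bound to a longer interval, at a small cost in the exponent. The costs turn out to be summable.

Let $\overline F(y)=\Prob\{\xi>y\}$. All moments are finite, so we can fix $y_0\ge3$ with $\overline F(y)\le y^{-8}$ for $y\ge y_0$. For $r>0$ and $s>y_0$, put
\[
\delta=\Big(\frac{\log s}{rs}\Big)^{1/2},\qquad
\beta(y)=\begin{cases}ry,&y\le s,\\ rs\big(\frac32-\frac s{2y}\big),&y\ge s.\end{cases}
\]
The ratio $\beta(y)/y$ is nonincreasing. Call $(r,s)$ \emph{good} if $\overline F(y)\le y^{-7}e^{-\beta(y)}$ for all $y\ge y_0$.

\medskip
\noindent\textbf{Claim.} \emph{There is $\varepsilon>0$ such that, if $(r,s)$ is good and $\max(r,1/s,\delta)\le\varepsilon$, then $(r^*,s^*)=(r(1-13\delta^2),s(1+\delta))$ is good.}

\medskip
The Claim implies the lemma. Fix a small $\delta_0$ and put $r_0=\log s_0/(\delta_0^2s_0)$. For this pair, $\beta(y)\le\min(r_0y,\frac32\delta_0^{-2}\log y)$ when $y\ge y_0$. As all moments are finite, $(r_0,s_0)$ is good for large $s_0$. Iterating the Claim produces good pairs $(r_i,s_i)$ with
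\[
\frac{\delta_{i+1}^2}{\delta_i^2}=\frac{1+\log(1+\delta_i)/\log s_i}{(1+\delta_i)(1-13\delta_i^2)},\qquad\text{so that}\quad\delta_{i+1}\le\delta_i-\frac{\delta_i^2}4 .
\]
Hence $\sum_i\delta_i^2\le4\delta_0$. It follows that $r_i\downarrow r_\infty>0$ and $s_i\to\infty$. Thus $\overline F(y)\le e^{-r_\infty y}$ for $y\ge y_0$.

We now prove the Claim. Constants depend only on $p$ and the law of $X$. The symbols $\mathrm o(1)$ and $\sim$ refer to $\varepsilon\to0$ and are uniform in $y\ge s$. Note that $rs\to\infty$.

\paragraph{Analytic bounds.} Let
\[
M_y(t)=\E e^{t\min(\xi,y)}=M_{y_0}(t)+\int_{y_0}^yte^{tz}\overline F(z)\,\mathrm dz .
\]
Attach $U_y,\tau_y,x_y,G_y$ to $\Lambda_y=\log M_y$ as in \eqref{UG}. Then $U_y(t)=tw_y(t)$, where $w_y(t)^2=2\int_0^1\lambda\Lambda_y''(\lambda t)\,\mathrm d\lambda$. For a small constant $\rho$, put
\[
\Omega(\theta)=\{t\in\mathbb C:|t|\le\rho,\ \mathrm{Re}\,t\le\theta\}.
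\]
On $\Omega(\beta(y)/y)$ we have $|e^{tz}|\le e^{\beta(z)}$ for $y_0\le z\le y$. So on this set the derivatives of $M_y$ of order at most $4$ are bounded, and those of $M_y-M_s$ are $\mathrm O(s^{-2})$. For small $\rho$ and $\varepsilon$, it follows that $M_y$, $w_y$ and $1+v\Lambda_y'$ are analytic and within $1/4$ of $1$ there. Moreover, $w_y'$ and $w_y''$ are bounded, and $w_y/w_s=1+\mathrm O(s^{-2})$.

Let $0<\theta\le r$. Since $w_s$ is real on the real axis, on the straight part of $\partial\Omega(\theta)$ we have
\begin{equation}\label{line}
\Big|\frac{U_s(\theta+i\nu)}{U_s(\theta)}\Big|^2\ge\Big(1+\frac{\nu^2}{\theta^2}\Big)(1-C\nu^2)\ge1+\frac{\nu^2}{2\theta^2},
\end{equation}
provided $C\rho^2\le1/2$. On the circular part, $|U_s(t)/U_s(\theta)|\ge\rho/(2\theta)$.

\paragraph{Choice of the coefficient.} On $(0,r]$, the function $\ell=U_s'/U_s$ satisfies $\ell(t)=1/t+\mathrm O(1)$ and $\ell'(t)=-1/t^2+\mathrm O(1)$. Let $j$ be the largest even integer not exceeding $s/\ell(r)$, so that $j\sim rs$. For $y\ge s$, let $\theta=\theta(y)\in(0,r]$ solve $j\ell(\theta)=y$. Then
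\begin{equation}\label{theta}
y\theta=j(1+\mathrm O(\theta)),\qquad\theta'=-\frac{\theta^2}j(1+\mathrm O(\theta^2)),\qquad\theta(s)\ge r-C/s .
\end{equation}
The last bound comes from $\ell(\theta(s))-\ell(r)\le2\ell(r)/j$. By \eqref{theta}, $|(y\theta)'|\le C\theta^2\le rs^2/(2y^2)=\beta'(y)$ for $y>s$. Hence $\theta(y)\le\beta(y)/y$, and the analytic bounds hold on $\Omega(\theta(y))$.

Let $\Gamma(y)$ be the coefficient of $u^{j-1}$ in $G_y(u)$. It is a smooth function of the first $j$ moments of $\min(\xi,y)$. So it is locally Lipschitz in $y$, and tends to $\gamma_{j-1}=0$ as $y\to\infty$. By the residue theorem,
\[
\Gamma(s)=\frac1{2\pi i}\oint_{\partial\Omega(r)}g(\Lambda_s'(t))\,U_s'(t)\,U_s(t)^{-j}\,\mathrm dt .
\]
Since $|U_s|\ge U_s(r)$ on the contour, we get $|\Gamma(s)|\le CU_s(r)^{-j}$.

\paragraph{Positivity of $\Gamma'$.} Differentiate the identity $\tau_yx_y-\Lambda_y(\tau_y)=u^2/2$ in $y$, at a continuity point of $\overline F$ and for fixed small $u$. This gives $\partial_yx_y=\overline F(y)e^{y\tau_y}/M_y(\tau_y)$. Therefore $\Gamma'(y)=\overline F(y)V(y)$, where
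\[
V(y)=\frac1{2\pi i}\oint_{\partial\Omega(\theta)}A_y(t)e^{yt}U_s(t)^{-j}\,\mathrm dt,\qquad A_y=\frac{g'(\Lambda_y')\,U_y'}{M_y}\Big(\frac{w_s}{w_y}\Big)^j .
\]
As $j\le s$, we have $A_y(t)=1+\mathrm o(1)+\mathrm O(|t|)$. Divide the integrand by $e^{y\theta}U_s(\theta)^{-j}$, and put $t=\theta(1+iz/\sqrt j)$ on the straight part of the contour. Because $j\ell(\theta)=y$, the resulting function of $z$ tends to $e^{-z^2/2}$. By \eqref{line}, it is dominated by $C(1+z^2/4)^{-1}$. The circular part contributes $\mathrm O((2\theta/\rho)^j)=\mathrm o(\theta/\sqrt j)$. Thus
\[
V(y)\sim\frac\theta{\sqrt{2\pi j}}\,e^{y\theta}U_s(\theta)^{-j}.
\]
The function $y\theta-j\log(U_s(\theta)/U_s(r))$ has derivative $\theta(y)$, and is at least $rs-C$ at $y=s$. Also $\theta/\sqrt j\ge1/y$. With $R(y)=rs+\int_s^y\theta(z)\,\mathrm dz$, we conclude that
\[
V(y)\ge cy^{-1}e^{R(y)}U_s(r)^{-j},\qquad y\ge s .
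\]

\paragraph{The improved tail bound.} Since $\int_s^\infty\Gamma'(y)\,\mathrm dy=-\Gamma(s)$, the last two steps give
\[
\int_s^\infty\overline F(y)e^{R(y)}\,\frac{\mathrm dy}y\le C .
\]
Restricting the integral to $[y-1,y]$ yields $\overline F(y)\le Cye^{-R(y)}$ for $y\ge s+1$. The same bound holds on $[s,s+1]$ because $(r,s)$ is good. Hence
\[
\overline F(y)\le y^{-7}e^{-(R(y)-9\log y)},\qquad y\ge s .
\]

Let $\beta^*$ be the function associated with $(r^*,s^*)$. Since $\beta^*\le\beta$ on $[y_0,s]$, it remains to check that $R(y)-9\log y\ge\beta^*(y)$ for $y\ge s$. On $[s,s^*]$, \eqref{theta} gives $\theta\ge r-C/s-2r\delta$. Using $rs\delta^2=\log s$, we obtain there
\[
R(y)-9\log y\ge ry-13\log s\ge r^*y=\beta^*(y).
\]
For $y>s^*$, the left side has derivative $\theta(y)-9/y\sim rs/y$, whereas the derivative of $\beta^*$ is at most $r^*s^*/(2y)\sim rs/(2y)$. So the inequality persists. This proves the Claim and the lemma. \qed

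\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bahadur, R.R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.

Beyer, K., Goldstein, J., Ramakrishnan, R. and Shaft, U. (1999). When is ``nearest neighbor'' meaningful? In \emph{Database Theory, ICDT'99}, 217--235. Springer.

Biau, G. and Mason, D.M. (2013). High-dimensional $p$-norms. arXiv:1311.0587.

Dorignac, J. (2005). On the quantum spectrum of isochronous potentials. arXiv:quant-ph/0504074.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Graham, S.W. and Vaaler, J.D. (1981). A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} 265, 283--302.

Heiny, J. and Kleemann, C. (2023). Maximum interpoint distance of high-dimensional random vectors. arXiv:2302.06965.

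Hinneburg, A., Aggarwal, C.C. and Keim, D.A. (2000). What is the nearest neighbor in high dimensional spaces? In \emph{Proc. 26th VLDB Conference}, 506--515.

Linnik, Yu.V. (1961). Limit theorems for sums of independent variables taking into account large deviations, I, II. \emph{Teor. Veroyatnost. i Primenen.} 6, 145--163 and 377--391.

Mikosch, T. and Yslas, J. (2020). Gumbel and Fr\'echet convergence of the maxima of independent random walks. \emph{Adv. in Appl. Probab.} 52, 213--236. arXiv:1904.04607.

Nagaev, S.V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 745--789.

Osipov, L.V. (1972). On probabilities of large deviations for sums of independent random variables. \emph{Teor. Veroyatnost. i Primenen.} 17, 320--341.

Petrov, V.V. (1965). On the probabilities of large deviations for sums of independent random variables. \emph{Theory Probab. Appl.} 10, 287--298.

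Petrov, V.V. (1975). \emph{Sums of Independent Random Variables}. Springer.

\endgroup
\end{document}
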